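# Reinforcement Learning in Exponential Family MDPs with Unknown Base Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for exponential family MDPs assume that the base measure is known, and with it the shape of the noise and the support of every transition. We remove this assumption and determine its price. The next state is produced by independent factors, each an exponential tilt of one of $G$ arbitrary unknown measures by an unknown linear function of $q$ features. The model class has infinite metric entropy. Nevertheless, we give an algorithm with regret $\tilde O(H^3\sqrt{q\mathcal N T})$ over $T$ episodes of length $H$, plus a term polylogarithmic in $T$. Here $\mathcal N$ counts the statistically distinguishable tilts of the true base measures, and the algorithm does not know it. For $p$-dimensional sufficient statistics and logits bounded by $B$, we prove that $\mathcal N=O_p(GB^{p/2})$ for all base measures. The resulting rate $B^{p/4}\sqrt{GT}$ is minimax optimal up to logarithms and polynomial factors in $H$ and $q$. For scalar statistics, $\sqrt{\mathcal NT}$ is optimal in the same sense for each exponential family separately. No curvature, minimality or smoothness condition is needed.

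## 1 BASE MEASURES IN REINFORCEMENT LEARNING

Chowdhury, Gopalan and Maillard (2021) proposed transition kernels proportional to $h(s',s,a)\exp(\psi(s')^\top M_\theta\varphi(s,a))$. Their model unifies linear control, factored MDPs and tabular MDPs. Only $\theta\in\mathbb R^d$ is learned. The agent is given the base measure $h$, so it must know beforehand whether the noise is Gaussian, Poisson or something else, and which states can follow which. The authors leave unknown supports as an open problem, and they note that their bounds for finite MDPs are suboptimal. We ask what can be learned when the whole base measure is unknown.

**Unknown Families in Bandits** With finitely many arms, subsampling methods are asymptotically optimal in one-parameter exponential families without being told the family (Chan, 2020; Baudry et al., 2020). The sharp results for bandits with features take the family as given (Faury et al., 2020; Lee et al., 2024; Liu et al., 2024). When the outcome distribution of each arm is known and only rewards are not, regret is governed by a channel capacity (Eldowa et al., 2024). A related quantity appears in our lower bound.

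**Unknown Measures in MDPs** For kernels that are linear in the features, Jin et al. (2020) replaced the known next-state features of Yang and Wang (2020) by arbitrary unknown measures. To our knowledge, no such step has been taken for exponential families. Later work on them retains a known base measure (Li et al., 2022; Ouhamma et al., 2023), as does the minimax theory of multinomial logistic MDPs (Boudart et al., 2026). Unknown distributions have been handled when they are exogenous, so that actions cannot affect them (Pla et al., 2026). General model-based bounds depend on the entropy of the model class (Foster et al., 2021; Wang et al., 2024), which is infinite here.

**Semiparametric Exponential Families** At a state-action pair $x=(s,a)$, the environment draws independent outcomes $y_1,\dots,y_m$ in a standard Borel space $\mathcal Y$. The agent observes them, and the next state is $F(x,y)$ for a known map $F$. Factor $i$ has a known *type* $g=g_i(x)\in[G]$ and a known feature vector $\varphi_i(x)\in\mathbb R^q$, and

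$$y_i\sim Q_{g,\,M_g\varphi_i(x)},\qquad Q_{g,\eta}(dy)=\exp\big(\psi(y)^\top\eta-Z_g(\eta)\big)\,\nu_g(dy).\tag{1}$$

Each type belongs to a single factor, and the statistic $\psi:\mathcal Y\to\mathbb R^p$ is known. Both the matrices $M_g$ and the probability measures $\nu_g$ are unknown. We assume only that $\|\psi\|\le1$, $\|\varphi_i\|\le1$ and $\|M_g\|\le B$, with $B\ge1$.

Taking $m=G=1$ and $F(x,y)=y$ gives the bilinear model with an unknown base measure on the state space. Types let the base measure depend on $(s,a)$. Some restriction on that dependence is necessary, since otherwise the model contains every MDP. In statistics, (1) is a generalized linear model with unspecified reference distribution (Rathouz and Gao, 2009).

**Learning Model and Regret** There are $A$ actions, an arbitrary standard Borel state space, a fixed initial state and a known reward $R(s,a)\in[0,1]$. All known maps are merely measurable. The agent plays policies $\pi^1,\dots,\pi^T$ in episodes of length $H$, and its regret is $\mathcal R(T)=\sum_t(V^\star-V^{\pi^t})$. We write $P_x$ for the law of $y$ at $x$, and $Qf$ for $\int f\,dQ$. The letter $c$ denotes positive absolute constants, and $c_p$ denotes constants that depend only on $p$.

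**Outline and Contribution** Section 2 gives an estimator of $P_xf$ that does not use the base measures (Theorem 1). It also bounds the resolution of every exponential family (Theorem 2). Section 3 contains the regret bound (Theorem 3) and the lower bound (Theorem 4). Section 4 treats dynamical systems, factored MDPs and tabular MDPs. Section 5 proves Theorem 3, and the appendices contain the other proofs.

## 2 EXPONENTIAL FAMILIES WITH AN UNKNOWN BASE MEASURE

We drop the index $g$ when the type is fixed. The ratio $dQ_\eta/dQ_{\eta'}$ depends on $\nu$ only through a normalizing constant. A draw from $Q_{\eta'}$ can therefore stand in for a draw from $Q_\eta$, at a variance cost of

$$\chi(\eta,\eta')=Q_{\eta'}\big[(dQ_\eta/dQ_{\eta'})^2\big]=\exp\big(Z(2\eta-\eta')+Z(\eta')-2Z(\eta)\big).$$

Let $\mathbb B=\{\eta:\|\eta\|\le B\}$. We measure the size of a family in two ways.

- The *resolution* $N(\nu)$ is the least number of sets that cover $\mathbb B$ and on each of which $\chi\le8$. We put $\mathcal N=\sum_gN(\nu_g)$.
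- The *code size* $C(\nu)$ is the largest $n$ for which there are $\eta_1,\dots,\eta_n\in\mathbb B$ and disjoint events $E_j$ with $Q_{\eta_j}(E_j)\ge1/20$.

Since $\log\chi(\eta,\eta')\le\|\eta-\eta'\|^2$, we always have $N(\nu)\le(1+4B)^p$.

**Conventions** For a confidence level $\delta\in(0,1)$, set

$$\Gamma=e^B(2B)^p\,qGH\log(2AT/\delta),\qquad \iota=c_0\log(2GHTA^H/\delta),$$

and $\zeta=e^{-\iota}$, $\lambda=\Gamma^{c_1}$, $\Lambda=\Gamma^{c_2}$. The absolute constants $c_0,c_1,c_2$ are chosen sufficiently large, in this order. We write $a\lesssim b$ if $a\le\Gamma^cb$ for an absolute $c$ that *does not depend on* $c_2$.

The agent rounds features to a net $\Phi$ of the unit ball with mesh $\epsilon=\delta/(4BGH^2T)$. It uses a net $\mathcal M$ of $\{\|M\|\le B\}$ with mesh $B\epsilon$. Rounding the true model changes each outcome law by at most $2B\epsilon$ in total variation. It thus changes the law of the interaction by at most $\delta/2$ and the regret by at most $1$. We may therefore assume that $\varphi_i(x)\in\Phi$ and $M_g\in\mathcal M$. Note that $\log|\Phi|+\log|\mathcal M|\lesssim1$.

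**The Plug-in Kernel** A *sample* is a list of at most $T$ transitions with fixed inputs and independent outcomes. Let $(\varphi_t,y_t)_{t\le n}$ be its observations of one type. With $\tilde\varphi=(1,\varphi)$, define

$$\Sigma=\lambda I+\sum_t\tilde\varphi_t\tilde\varphi_t^\top,\qquad \ell(\varphi)=\tilde\varphi^\top\Sigma^{-1}\tilde\varphi .$$

Let $\ell(x)$ be the sum of these leverages over the $m$ factors at $x$.

Given two outcomes as an unordered pair, the probability of their observed order does not involve $\nu$. This leads to the pairwise likelihood of Liang and Qin (2000); see also Ning et al. (2017). With $\varsigma$ the logistic function, let

$$\hat M\in\arg\max_{M'\in\mathcal M}\sum_{t<u}\log\varsigma\big((\psi(y_t)-\psi(y_u))^\top M'(\varphi_t-\varphi_u)\big),$$

$$\hat Q^\varphi\propto\sum_te^{\psi(y_t)^\top\hat M(\varphi-\varphi_t)}\,\delta_{y_t}.$$

Both are arbitrary if $n=0$. The probability measure $\hat Q^\varphi$ estimates $Q^\varphi=Q_{M\varphi}$. Let $\hat P_x$ be the product of these estimates over the factors. We also use the fitted likelihood ratio and its fitted second moment:

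$$w_{\varphi,\varphi'}(y)=\frac{e^{\psi(y)^\top\hat M(\varphi-\varphi')}}{\hat Q^{\varphi'}\big[e^{\psi^\top\hat M(\varphi-\varphi')}\big]},\qquad\hat\chi(\varphi,\varphi')=\hat Q^{\varphi'}\big[w_{\varphi,\varphi'}^2\big].$$

**The Corrected Estimate** Our error bound for $\hat P$ carries a factor $e^{O(B)}$. We remove this factor from the leading term by a one-step correction (Bickel et al., 1993) that uses only nearby tilts.

For each type, let $\Sigma^\circ\succeq\lambda I$ be a given matrix with leverage function $\ell^\circ$. Call $\varphi$ *known* if $\Lambda\ell^\circ(\varphi)\le1$. A partition of the known features into *cells* is *valid* if it has at most $N(\nu)$ cells and $\chi(M\varphi,M\varphi')\le10$ within each cell. For $\varphi$ in cell $j$, put

$$z(\varphi)=\mathbf e_j\otimes\big(1,\ \sqrt\Lambda\,(\Sigma^\circ)^{-1/2}\tilde\varphi\big),$$

and put $z(\varphi)=0$ if $\varphi$ is not known. Then $\|z\|^2\le2$.

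Take a second, independent sample $(\varphi'_t,y'_t)$ with Gram matrix $\Sigma'$, and define

$$\Psi=\lambda I+\sum_tz(\varphi'_t)z(\varphi'_t)^\top,\qquad k(\varphi)=z(\varphi)^\top\Psi^{-1}z(\varphi),\qquad a_t=z(\varphi)^\top\Psi^{-1}z(\varphi_t').$$

Again $k(x)$ is the sum over factors. For $f:\mathcal Y^m\to[0,1]$, let $\hat f_i$ be obtained by integrating all coordinates except the $i$th against $\hat P_x$. The corrected estimate is

$$\tilde P_xf=\hat P_xf+\sum_{i=1}^m\sum_ta_t\,w_{\varphi_i(x),\varphi'_t}(y'_t)\big(\hat f_i(y'_t)-\hat P_xf\big),\tag{2}$$

clipped to $[0,1]$. The inner sum runs over observations of type $g_i(x)$, with $a_t$ evaluated at $\varphi_i(x)$.

**Theorem 1** (Estimation without the base measure)**.** *Fix $x$ and $f:\mathcal Y^m\to[0,1]$. Each of the following holds with probability at least $1-cG^2\sqrt\zeta$.*

*(i) $|\hat P_xf-P_xf|-\frac1{100H}P_xf\lesssim\ell(x)$.*

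*(ii) If $\Sigma^\circ\preceq16\Sigma$ for every type, then the partitions into the fewest cells on which $\hat\chi\le9$ are valid.*

*(iii) If the partitions are fixed and valid, and $\Sigma^\circ,\Sigma'\preceq16\Sigma$ for every type, then*

$$|\tilde P_xf-P_xf|\le8\sqrt{\iota\,k(x)}+\Lambda\ell^\circ(x).$$

The proof is in Appendix A. Within a cell, the weights $w$ have bounded variance, and the coefficients $a_t$ cancel the first-order effect of $\hat M-M$. The restriction to known features plays the role of the warm-up condition of Jun et al. (2021).

**Theorem 2** (Resolution of exponential families)**.**

*(i) Every base measure satisfies $N(\nu)\le c_pB^{p/2}$.*

*(ii) For $\psi(y)=y$ on the unit ball, some base measure satisfies $C(\nu)\ge B^{p/2}/c_p$.*

*(iii) If $p=1$, every base measure satisfies $N(\nu)\le c\,C(\nu)\log(2B)$.*

Smoothness of $Z$ alone gives the exponent $p$. Convexity halves it, because a convex function with bounded gradient cannot be strongly curved everywhere. The proof is in Appendix B.

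## 3 REGRET MINIMIZATION IN SEMIPARAMETRIC EXPONENTIAL MDPS

### 3.1 Exponential Family Replay Algorithm

Theorem 1 concerns one fixed function. It cannot hold uniformly, since $\hat P_x$ may be singular with respect to $P_x$. Each value function must therefore be evaluated on fresh data. Collecting a full data set after every policy change would cost a polynomial factor in $\mathcal N$. Our algorithm chooses where to explore from small fresh samples, and it collects full samples only once per phase.

The algorithm keeps a *record* of exploration episodes and their policies. For each step $h$:

- $\Sigma_h$ and $\ell_h$ are computed from the step-$h$ inputs of the whole record;
- $\Psi_h$ and $k_h$ are computed from the part of the record added in the current phase;
- $\omega_h=\min\{1,\Lambda\ell_h\}$ and $b_h=\min\{1,32\sqrt{\iota k_h}\}$.

A *replay at rate $\rho$* does the following separately for each $h$. It reruns the policy of each recorded episode with probability $\rho$ and keeps only the step-$h$ transition. This produces $H$ independent samples. Replayed episodes count toward regret but do not enter the record.

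**Algorithm 1** Exponential Family Replay (Exp-Replay)

Start with an empty record, no cells, $\Delta\equiv0$ and any policy $\bar\pi$. Repeat the following for phases $r=1,2,\dots$, until $T$ episodes have been played.

1. Set $\epsilon_r=H2^{-r}$, and freeze $\Sigma_h^\circ=\Sigma_h$ and $\omega_h^\circ=\omega_h$. If $r>1$, form cells as in Theorem 1(ii), using the plug-in fit from the last execution of line 4. Let $J=1+D\log_2(1+2T)$, where $D$ is the total dimension of all matrices $\Sigma_h,\Psi_h$ over steps and types. If $\epsilon_r^2T\le H^2\iota J$, play $\bar\pi$ until the end.
2. Replay at rate $1/J$ and fit $\hat P$ at each step. In the fitted MDP, stop the episode after any pair with $\omega_h(x)=1$. By backward induction, compute the optimal policy $\hat\pi$ and value $\hat v$ for the reward $b_h+2H\omega_h-\Delta_h/100$.
3. If $\hat v>\epsilon_r/4$, play whole episodes of $\hat\pi$ until the sum of $\ell_h+k_h$ over their inputs reaches $1$. Then add them to the record, update the matrices and return to line 2.
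4. Replay twice at rate $1$ and form $\tilde P$ at each step. Starting from $\bar V_{H+1}=0$, compute
$$\bar Q_h(x)=\min\Big\{\tfrac{H-h+1}H,\ \tfrac{R(x)}H+\tilde P_x\bar V_{h+1}(F(x,\cdot))+b_h(x)+\omega^\circ_h(x)\Big\}$$
and $\bar V_h=\max_a\bar Q_h$. Set $\Delta_h=\bar V_h-\bar Q_h$, and let $\bar\pi$ be greedy.

Replaying past policies is familiar from policy cover methods (Agarwal et al., 2020). Stopping at unknown pairs comes from Brafman and Tennenholtz (2002), and the determinant argument behind line 3 from Abbasi-Yadkori et al. (2011).

**Theorem 3** (Regret bound for Exp-Replay)**.** *For all base measures $\nu_1,\dots,\nu_G$ and all matrices with $\|M_g\|\le B$, with probability at least $1-\delta$,*

$$\mathcal R(T)\le cH^3L^3\sqrt{q\,\mathcal N\,T\log(2A)}+\Gamma^c,\qquad L=\log(2GHT/\delta).$$

*In particular, the leading term is $\tilde O_p\big(H^3B^{p/4}\sqrt{qGT}\big)$.*

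**On the Dependency on $B$ (Logit Range)** The additive term is exponential in $B$, as it is for logistic bandits. This is unavoidable in high dimension, by an example in the style of Dong et al. (2019). Take one binary outcome, which is paid as reward, with $\psi(y)=y$ and $\nu(1)/\nu(0)=e^{-3B/4}$. Let the actions be $e^{cq}$ unit vectors with pairwise inner products at most $1/2$, and let $M^\top$ be $B$ times one of them. That action succeeds with probability at least $1/2$, and all others with probability at most $e^{-B/4}$. Waiting for the first success costs regret of order $\min\{T,e^{B/4},e^{cq}\}$.

For small $q$ the exponential can be avoided. Split each type into $(1+2B)^q$ types on which the features lie within $1/B$ of a center, and absorb the central tilt into the base measure. After rescaling, Theorem 3 applies with $B=1$.

**On the Dependency on $H$ and $q$** We do not expect the power of $H$ to be optimal. We also do not know whether $q\mathcal N$ can be replaced by $pqG+\mathcal N$.

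**Complexity of Planning** Our results are statistical. The algorithm performs dynamic programming in fitted models and solves finite search problems. We make no claim of computational efficiency.

### 3.2 Lower Bound

The next result shows that the base measures cost regret even when the matrices are known. We append to each outcome a bit that $\psi$ ignores.

**Theorem 4** (Lower bound for every family)**.** *Let $\nu_1,\dots,\nu_G$ be any base measures with $K=\sum_gC(\nu_g)\ge160$. There is a model (1) on $\mathcal Y\times\{0,1\}$, with $H=2$, $m=1$, $q=p$, $A=K$ and known matrices, in which every algorithm has*

$$\mathbb E\,\mathcal R(T)\ge c\min\{T,\sqrt{KT}\}$$

*for some base measures with $\mathcal Y$-marginals $\nu_1,\dots,\nu_G$.*

These base measures have the same log-partition functions as the $\nu_g$, hence the same resolutions. The proof is in Appendix C. Theorems 2–4 together give the following.

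**Corollary 1** (Minimax regret)**.** *Let $T\ge\Gamma^c$, take the worst case over the known ingredients of the MDP, and ignore logarithms and polynomial factors in $H$ and $q$.*

*(a) For $p=1$ and any prescribed families with $K\ge160$, the minimax regret is $\sqrt{\mathcal NT}$.*

*(b) For fixed $p\le q$ and $GB^{p/2}\ge c_p$, the minimax regret over all base measures is $B^{p/4}\sqrt{GT}$.*

## 4 EXAMPLES OF SEMIPARAMETRIC TRANSITION MODELS

### 4.1 Controlled dynamical systems

Let the state have $m$ real coordinates, each following a generalized linear model in $q$ features with its own unknown family. Then $p=1$ and $G=m$, and there are $d=mq$ coefficients. The coordinates may be continuous, counts, binary or mixed.

**Corollary 2.** *For these systems, $\mathcal R(T)=\tilde O\big(H^3B^{1/4}\sqrt{dT}\big)+\Gamma^c$.*

Unbounded statistics are handled by restricting each base measure to a set that every admissible tilt leaves with probability at most $\delta/(mH^2T)$. For instance, consider $s'_i=\theta_i^\top\varphi(s,a)+\xi_i$ with standard Gaussian noise and $\|\theta_i\|\le b$. One may take $B=\max\{1,\,b^2+b\sqrt{2\log(2mH^2T/\delta)}\}$, so the additive term is $T^{o(1)}$ when the other parameters are fixed. The agent is not told that the noise is Gaussian.

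### 4.2 Factored MDP

Let the type of factor $i$ be the configuration of its parents, and take $\psi=0$. Each base measure is then a row of a conditional probability table, and it has resolution $1$.

**Corollary 3.** *For factored MDPs with unknown supports, $\mathcal R(T)=\tilde O\big(H^3\sqrt{\sum_i|\mathcal X(\mathrm{par}_i)|\,T}\big)+\Gamma^c$, where $\mathcal X(\mathrm{par}_i)$ is the set of parent configurations of factor $i$.*

The bound of Chowdhury et al. (2021) is linear in $\sum_i|\mathcal S_i||\mathcal X(\mathrm{par}_i)|$, where $\mathcal S_i$ is the range of factor $i$. Ours has the square-root dependence achieved by specialized methods (Tian et al., 2020). Theorem 3 also allows each row to be tilted by continuous features.

### 4.3 Tabular MDP

Take $m=1$ and one type for each of the $SA$ state-action pairs.

**Corollary 4.** *For tabular MDPs with unknown supports, $\mathcal R(T)=\tilde O(H^3\sqrt{SAT})+\Gamma^c$.*

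This replaces the factor $S^2A$ of Chowdhury et al. (2021) by the optimal $\sqrt{SA}$ (Azar et al., 2017).

## 5 PROOF OF THEOREM 3

Divide rewards by $H$, and let $\mathrm{gap}(\pi)=V^\star-V^\pi\in[0,1]$. For functions $f=(f_h)$, write $f(\pi)=\mathbb E^\pi\sum_hf_h(x_h)$.

**Step 1: Replays Reproduce the Record** Let $X_t$, $t\le T$, be adapted positive semidefinite matrices of order at most $q+2$ and trace at most $2$. Let $\bar X_t$ be their conditional means. For a unit vector $v$, put $\xi_t=v^\top X_tv/2$, with conditional mean $\bar\xi_t$. Both $\exp\sum(\xi_t-2\bar\xi_t)$ and $\exp\sum(\bar\xi_t/2-\xi_t)$ are supermartingales. Ville's inequality and a $1/T$-net of unit vectors give, for all $n$,

$$\tfrac14\Big(\lambda I+\sum_{t\le n}\bar X_t\Big)\preceq\lambda I+\sum_{t\le n}X_t\preceq4\Big(\lambda I+\sum_{t\le n}\bar X_t\Big).$$

For large $c_1$, this holds simultaneously for all steps, types and cells with probability $1-\zeta$.

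A recorded episode and its rerun have the same conditional mean. Hence the replays in line 4 satisfy the Gram conditions of Theorem 1(ii) and (iii), and their leverages $k$ are at most $16k_h$. The cells are valid, so

$$J\le\bar J:=cHq\mathcal NL\lesssim1 .$$

The replays in line 2 have leverages at most $16J\ell_h\lesssim\ell_h$.

**Step 2: From One Input to All Policies** We will apply Theorem 1 at step $h$ only to functions $V(F(x,\cdot))$ with $V$ independent of the fresh step-$h$ samples. Let $\mathcal B_h$ be the random set of inputs $x$ at which the conclusion fails.

By Fubini's theorem and Markov's inequality, with probability $1-cG\zeta^{1/4}$ the uniformly random policy visits $\mathcal B_h$ with probability at most $\zeta^{1/4}cG$. The trajectory law of any policy is at most $A^H$ times that of the uniform policy, as in Kearns et al. (1999). All values below are $O(H^2)$, and every executed phase has $\epsilon_r\ge T^{-1/2}$.

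For large $c_0$, the sets $\mathcal B_h$ therefore change (5) and (6) below by at most $\epsilon_r/1000$, for all policies at once. We omit this error, and the constants leave room for it. Only polynomially many events in $H$ and $T$ are used, so they hold together with probability $1-\delta/2$.

**Step 3: Planning in the Fitted Model** We prove by induction that at the end of phase $r$, for every $\pi$,

$$(b+\omega)(\pi)\le\epsilon_r+\mathrm{gap}(\pi)/50,\tag{3}$$

$$\Delta(\pi)\le\mathrm{gap}(\pi)+7\epsilon_r,\qquad\mathrm{gap}(\pi)\le2\Delta(\pi)+7\epsilon_r.\tag{4}$$

An invariant of this form appears in Agarwal et al. (2014). For $r=0$ it holds with $b=\Delta=0$, $\omega=1$ and $\epsilon_0=H$.

Consider an execution of line 2. Put $u=b+2H\omega$ and $\kappa=\Delta/100$. Let $f^{\rm s}(\pi)$ and $\hat f^{\rm s}(\pi)$ be the values of a reward $f$ in the true and fitted stopped MDPs. Let $\pi^\dagger$ maximize $u^{\rm s}-2\kappa^{\rm s}$.

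Fix $f\in\{u,\kappa\}$ and $\pi\in\{\hat\pi,\pi^\dagger\}$, with true and fitted value functions $V_h,\hat V_h\in[0,3H^2]$. The function $\hat V_{h+1}$ depends on the fresh samples only through steps after $h$. This holds for $\hat\pi$ as well, because it is computed backward. At a pair where the episode does not stop, $\omega_h=\Lambda\ell_h$. For large $c_2$, Theorem 1(i) then gives

$$|(\hat P-P)\hat V_{h+1}|\le\tfrac1{100H}P\hat V_{h+1}+\tfrac1{100}\omega_h .$$

Take expectations in the true stopped MDP and put $\mathcal E_h=\mathbb E|\hat V_h-V_h|$. Since $\mathbb EV_{h+1}\le f^{\rm s}(\pi)$,

$$\mathcal E_h\le\big(1+\tfrac1{100H}\big)\mathcal E_{h+1}+\tfrac1{100H}f^{\rm s}(\pi)+\tfrac1{100}\mathbb E\,\omega_h .$$

Thus $\mathcal E_1\le(f^{\rm s}+u^{\rm s})(\pi)/50$. The two errors for $u$ and $\kappa$ sum to at most $(u^{\rm s}+\kappa^{\rm s})(\pi)/3$, so

$$\tfrac23\max_\pi(u^{\rm s}-2\kappa^{\rm s})(\pi)\le\hat v\le\tfrac43u^{\rm s}(\hat\pi)-\tfrac23\kappa^{\rm s}(\hat\pi).\tag{5}$$

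At a stopping pair, the term $2H\omega=2H$ pays for the rest of the episode. Hence $(b+\omega)(\pi)\le u^{\rm s}(\pi)$ and $\Delta(\pi)\le\Delta^{\rm s}(\pi)+u^{\rm s}(\pi)$.

When the loop ends, $\hat v\le\epsilon_r/4$. Then (5), with (4) from the previous phase, gives

$$(b+\omega)(\pi)\le\tfrac38\epsilon_r+\tfrac1{50}\big(\mathrm{gap}(\pi)+14\epsilon_r\big),$$

which proves (3).

**Step 4: Optimism** Let $\beta=b+\omega^\circ$. By (3) for phases $r$ and $r-1$, we have $\beta(\pi)\le3\epsilon_r+\mathrm{gap}(\pi)/25$. In line 4, Theorem 1(iii) shows that the Bellman residual $\bar Q_h-R/H-P\bar V_{h+1}$ lies in $[0,2\beta_h]$. Telescoping along any policy gives

$$\Delta(\pi)\le\bar V_1-V^\pi\le\Delta(\pi)+6\epsilon_r+\tfrac2{25}\mathrm{gap}(\pi).\tag{6}$$

An optimal policy in (6) gives $\bar V_1\ge V^\star$. The policy $\bar\pi$ has $\Delta(\bar\pi)=0$ and gives $\bar V_1\le V^\star+6\epsilon_r$. Substituting both bounds into (6) proves (4).

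**Step 5: The Cost of Exploration** Suppose that line 3 plays $\hat\pi$. Put $\gamma=\epsilon_r+\mathrm{gap}(\hat\pi)$ and $\mu=(\ell+k)(\hat\pi)$. Since $\hat v>\epsilon_r/4$, (5) bounds both $\epsilon_r$ and $\kappa^{\rm s}(\hat\pi)$ by $c\,u^{\rm s}(\hat\pi)$. By (4) from the previous phase and the Cauchy–Schwarz inequality,

$$\gamma\le c\,u^{\rm s}(\hat\pi)\le c\big(\sqrt{\iota H\mu}+H\Lambda\mu\big).$$

Each episode adds at most $4mH/\lambda\le1/\iota$ to the sum in line 3, and adds $\mu$ on average. By Chernoff's bound, with probability $1-\zeta$ the line ends within $9/\mu$ episodes. Its regret is then at most

$$9\gamma/\mu\le c(\iota H/\epsilon_r+H\Lambda).$$

For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. So each completed pass through line 3 at least doubles the product of the determinants of all $\Sigma_h$ and $\Psi_h$. That product grows by a factor of at most $(1+2T)^D$. Lines 2 and 3 therefore run at most $J$ times per phase. An executed phase has $\epsilon_r^2T>H^2\iota J$, so its recorded episodes have regret at most

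$$c\big(\sqrt{\iota\bar JT}+\bar JH\Lambda\big).$$

**Final Step** There are $O(L)$ phases, so the record has regret $\mathcal R_0\le cL(\sqrt{\iota\bar JT}+\bar JH\Lambda)$. A replay at rate $1$ costs at most $H\mathcal R_0$. By Chernoff's bound, a replay at rate $1/J$ costs at most $H(2\mathcal R_0/J+c\iota)$. All replays together cost at most $cHL(\mathcal R_0+\bar J\iota)$.

When the algorithm commits in line 1, (4) gives $\mathrm{gap}(\bar\pi)\le14\epsilon_r\le14H\sqrt{\iota\bar J/T}$. Add the three contributions and restore the factor $H$:

$$\mathcal R(T)\le cH^2L^2\sqrt{\iota\bar JT}+\Gamma^c .$$

Since $\iota\le cHL\log(2A)$, the theorem follows. ∎

## 6 CONCLUDING REMARKS

An exponential family MDP can be learned at the rate $\sqrt T$ without knowing which exponential family it is. The unknown base measure acts like a finite number of extra parameters, and convexity limits that number to order $B^{p/2}$. Several questions remain open. Our family-by-family bounds match only for scalar statistics, and the best dependence on $H$ and $q$ is unknown. It would also be useful to remove the exponential additive term for log-concave base measures.

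## A PROOF OF THEOREM 1

### A.1 One type

Let $\|v\|_\nu^2=\operatorname{Var}_\nu(\psi^\top v)$. This seminorm may be degenerate, and we never invert it. Let $\bar\varphi$ be the sample mean of the features, and put $e(\varphi)=(\hat M-M)(\varphi-\bar\varphi)$.

All natural parameters below have norm $O(B)$, so all densities with respect to $\nu$ lie between $\Gamma^{-c}$ and $\Gamma^c$. Also $1/(\lambda+n)\le\ell(\varphi)\le2/\lambda$. The next lemma is therefore trivial for $n=0$ (take $\bar\varphi=0$), and otherwise $1/n\lesssim\ell(\varphi)$.

**Lemma 1.** *Fix $f:\mathcal Y\to[-1,1]$. With probability at least $1-2\zeta$, the following hold for all $\varphi,\varphi'\in\Phi$.*

*(a) $\sum_t\|e(\varphi_t)\|_\nu^2\lesssim1$ and $\|e(\varphi)\|_\nu^2\lesssim\ell(\varphi)$. If $|\gamma^\top v|\le\|v\|_\nu$ for all $v$, then $\gamma^\top e(\varphi)=\xi^\top\tilde\varphi$ for some $\xi$, independent of $\varphi$, with $\xi^\top\Sigma\xi\lesssim1$.*

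*(b) $|(\hat Q^\varphi-Q^\varphi)f|\lesssim\sqrt{\ell(\varphi)\,Q^\varphi f^2}+\ell(\varphi)$.*

*(c) For $w=w_{\varphi,\varphi'}$, we have $|Q^{\varphi'}w-1|\lesssim\sqrt{\ell(\varphi')}$ and*

$$|\hat\chi(\varphi,\varphi')-\chi(M\varphi,M\varphi')|+|Q^{\varphi'}w^2-\chi(M\varphi,M\varphi')|\lesssim\sqrt{\ell(\varphi)+\ell(\varphi')}.$$

*Proof.* (a) Fix $M'\in\mathcal M$ and $t<u$. Let $\tau$ and $\tau'$ be the arguments of $\varsigma$ in the pairwise likelihood under $M$ and $M'$. Both lie in $[-4B,4B]$. Given the unordered pair of outcomes, the observed order has probability $\varsigma(\tau)$. Hence

$$\rho_{tu}:=1-\mathbb E\sqrt{\varsigma(\tau')/\varsigma(\tau)}$$

is the expected squared Hellinger distance between Bernoulli laws with logits $\tau$ and $\tau'$. It follows that

$$\|(M'-M)(\varphi_t-\varphi_u)\|_\nu^2\lesssim\mathbb E(\tau-\tau')^2\lesssim\rho_{tu}.$$

The variables $Y_{tu}=\frac12\log(\varsigma(\tau')/\varsigma(\tau))+\rho_{tu}$ satisfy $\mathbb Ee^{Y_{tu}}\le1$. Following Hoeffding (1963), split the pairs into $n$ matchings according to $t+u\bmod n$. The variables within a matching are independent, so Jensen's inequality gives $\mathbb E\exp(\frac1n\sum_{t<u}Y_{tu})\le1$.

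Apply Markov's inequality and a union bound over $\mathcal M$. At $M'=\hat M$ the log-likelihood ratios have a nonnegative sum, so $\frac1n\sum\rho_{tu}\le\log(|\mathcal M|/\zeta)$. The first claim follows, because

$$\frac1n\sum_{t<u}\|(\hat M-M)(\varphi_t-\varphi_u)\|_\nu^2=\sum_t\|e(\varphi_t)\|_\nu^2 .$$

For $\gamma$ as in the statement, $\|\gamma\|\le1$. So the coefficient vector $\xi$ of the affine function $\gamma^\top e$ has norm at most $4B$, and

$$\xi^\top\Sigma\xi=\lambda\|\xi\|^2+\sum_t(\gamma^\top e(\varphi_t))^2\lesssim1.$$

The Cauchy–Schwarz inequality and a supremum over $\gamma$ give $\|e(\varphi)\|_\nu^2\lesssim\ell(\varphi)$.

(b) For fixed $M'$ and $\varphi$, let $X_t=e^{\psi(y_t)^\top M'(\varphi-\varphi_t)}(f(y_t)-Q^\varphi f)$. Then $|X_t|\lesssim1$ and $\mathbb EX_t^2\lesssim Q^\varphi f^2$. Moreover,

$$\mathbb EX_t=e^{Z(M\varphi)-Z(M\varphi_t)}\operatorname{Cov}_{Q^\varphi}\big(e^{\psi^\top(M'-M)(\varphi-\varphi_t)},\,f\big),$$

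so $|\mathbb EX_t|\lesssim\|(M'-M)(\varphi-\varphi_t)\|_\nu\sqrt{Q^\varphi f^2}$.

Apply Bernstein's inequality with a union bound over $\mathcal M\times\Phi$, and then set $M'=\hat M$. The normalizer of $\hat Q^\varphi$ is at least $ne^{-2B}$. Therefore

$$|(\hat Q^\varphi-Q^\varphi)f|\lesssim\sqrt{Q^\varphi f^2}\,\Big(\frac1n\sum_t\|e(\varphi)-e(\varphi_t)\|_\nu+\frac1{\sqrt n}\Big)+\frac1n .$$

Part (a) completes the proof of (b).

(c) Include in the preceding union bound the functions $e^{\psi^\top M''(\varphi-\varphi')-2B}$ and their squares, for all $M''\in\mathcal M$ and $\varphi,\varphi'\in\Phi$. This gives

$$|Q^{\varphi'}w-1|+|Q^{\varphi'}w^2-\hat\chi(\varphi,\varphi')|\lesssim\sqrt{\ell(\varphi')}.$$

Reweighting $Q^{\varphi'}$ by $w$ yields the tilt with parameter $M\varphi+e(\varphi)-e(\varphi')$. Thus

$$\frac{Q^{\varphi'}w^2}{(Q^{\varphi'}w)^2}=\chi\big(M\varphi+e(\varphi)-e(\varphi'),\,M\varphi'\big).$$

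The derivative of $\log\chi(\cdot,\eta')$ at $\eta$ in direction $v$ is $2(Q_{2\eta-\eta'}-Q_\eta)[\psi^\top v]$. Its absolute value is $\lesssim\|v\|_\nu$, so (a) finishes the proof. ∎

### A.2 Parts (i) and (ii)

Write $Q_i,\hat Q_i,\ell_i$ for the objects of factor $i$ at $x$. The data of different factors are independent. Let $v_i$ be the integral of $f$ with the first $i$ factors fitted and the others true.

Condition on the data of the other factors, apply Lemma 1(b) to factor $i$, and use the AM–GM inequality. This gives

$$|v_i-v_{i-1}|\le\frac{v_{i-1}}{200mH}+\Gamma^c\ell_i .$$

Iterating proves (i).

For known features, $\ell\le16\ell^\circ\le16/\Lambda$. For large $c_2$, Lemma 1(c) then gives $|\hat\chi-\chi|\le1$. The cover defining $N(\nu)$ thus induces a partition with $\hat\chi\le9$, and every such partition has $\chi\le10$. This proves (ii).

### A.3 Part (iii)

We may assume that $\Lambda\ell^\circ(x)<1$, so that every $\varphi_i(x)$ is known. For each factor, the coefficient $a_t$ vanishes unless $\varphi_t'$ lies in the cell of $\varphi=\varphi_i(x)$. The coefficients also satisfy $\sum_ta_t^2\le k(\varphi)$ and $a_t^2\le2k(\varphi)/\lambda$.

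*Fluctuation.* Condition on the first sample. The terms of the double sum in (2) are then independent. By validity and Lemma 1(c), each relevant weight has second moment at most $11$, so the total variance is at most $11k(x)$. Each term is at most $e^{4B}\sqrt{2k(x)/\lambda}$ in absolute value. For large $c_1$, Bernstein's inequality bounds the deviation from the mean by $7\sqrt{\iota k(x)}$, with probability $1-2\zeta$.

*Mean of one factor.* Let $\mu(\eta)=Q_\eta\hat f_i$, $\hat v=\hat P_xf=\hat Q_i\hat f_i$ and $\eta^+=M\varphi+e(\varphi)$. Differentiating under the integral gives

$$|\nabla\mu^\top v|\lesssim\|v\|_\nu,\qquad|v^\top\nabla^2\mu\,v|\lesssim\|v\|_\nu^2 .$$

The function $\hat f_i$ is independent of the data of factor $i$. So Lemma 1(a) and (b) give $|\mu(\eta^+)-\hat v|\lesssim\sqrt{\ell(\varphi)}$.

Without its coefficient $a_t$, the $t$th term has mean

$$m_t=\big(Q^{\varphi_t'}w_{\varphi,\varphi'_t}\big)\big(\mu(\eta^+-e(\varphi'_t))-\hat v\big).$$

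Compare it with the affine function

$$\mathcal L(\varphi')=\mu(\eta^+)-\hat v-\nabla\mu(\eta^+)^\top e(\varphi').$$

Taylor's formula and Lemma 1 give

$$|\mathcal L(\varphi)-(Q_i-\hat Q_i)\hat f_i|\lesssim\ell(\varphi),$$

and, for known $\varphi_t'$,

$$|m_t-\mathcal L(\varphi'_t)|\lesssim\ell(\varphi'_t)+\sqrt{\ell(\varphi)\ell(\varphi'_t)}\lesssim\sqrt{\ell(\varphi_t')/\Lambda}.$$

Since $\sum_t\ell(\varphi_t')\le\operatorname{tr}(\Sigma^{-1}\Sigma')\lesssim1$, the Cauchy–Schwarz inequality yields

$$\sum_t|a_t|\,|m_t-\mathcal L(\varphi_t')|\lesssim\sqrt{k(\varphi)/\Lambda}.$$

On the cell of $\varphi$ we can write $\mathcal L=\xi^\top z$ with $\|\xi\|^2\lesssim1/\Lambda$. For the intercept, this follows from the bound on $|\mu(\eta^+)-\hat v|$. For the other coordinates, it follows from Lemma 1(a) and $\Sigma^\circ\preceq16\Sigma$. Consequently,

$$\Big|\sum_ta_t\mathcal L(\varphi_t')-\mathcal L(\varphi)\Big|=\lambda\,|z(\varphi)^\top\Psi^{-1}\xi|\le\sqrt{\lambda k(\varphi)}\,\|\xi\|\lesssim\sqrt{k(\varphi)/\Lambda}.$$

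Altogether,

$$\Big|\sum_ta_tm_t-(Q_i-\hat Q_i)\hat f_i\Big|\lesssim\ell_i+\sqrt{k(\varphi)/\Lambda}.\tag{7}$$

*Interactions between factors.* Telescoping the product twice gives

$$(P_x-\hat P_x)f=\sum_i(Q_i-\hat Q_i)\hat f_i+\sum_{j<i}\big((Q_i-\hat Q_i)\otimes(Q_j-\hat Q_j)\big)f_{ij}.$$

Here $f_{ij}\in[0,1]$ is obtained by integrating the coordinates before $j$ against the true factors, and all remaining coordinates other than $i,j$ against the fitted ones. It is independent of the data of factors $i$ and $j$.

Put $\gamma(y)=(Q_j-\hat Q_j)f_{ij}(y,\cdot)\in[-1,1]$. For each $y$, Lemma 1(b) gives $\gamma(y)^2\lesssim\ell_j$ except with probability $2\zeta$. By Fubini's theorem and Markov's inequality, $Q_i\gamma^2\lesssim\ell_j+\sqrt\zeta\lesssim\ell_j$ except with probability $2\sqrt\zeta$. A further application of Lemma 1(b), now to factor $i$, gives

$$|(Q_i-\hat Q_i)\gamma|\lesssim\sqrt{\ell_i\ell_j}+\ell_i\lesssim\ell(x).$$

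Together with (7), this bounds the bias of (2), before clipping, by $\Gamma^c\big(\ell^\circ(x)+\sqrt{k(x)/\Lambda}\big)$, where $c$ does not depend on $c_2$. For large $c_2$, this is at most $\Lambda\ell^\circ(x)+\sqrt{k(x)}$. Adding the fluctuation proves (iii). ∎

## B PROOF OF THEOREM 2

**(i)** We adapt coverings by Macbeath regions (Bárány and Larman, 1988; Arya et al., 2012). We use two standard facts (Schneider, 2014). John's theorem gives $\operatorname{vol}U\cdot\operatorname{vol}U^*\ge1/c_p$ for a symmetric convex body $U$ with polar $U^*$. The Rogers–Shephard inequality gives $\operatorname{vol}(S-S)\le4^p\operatorname{vol}S$ for every convex body $S$.

Let $Y(\eta)=Z(\eta)+\|\eta\|^2/(2B^2)$ and

$$U(\eta)=\{u:Y(\eta+u)+Y(\eta-u)-2Y(\eta)\le1\}.$$

This is a symmetric convex body lying between the balls of radii $1/2$ and $B$. Let $Y_\eta$ be $Y$ minus its tangent plane at $\eta$. Then $0\le Y_\eta\le1$ on $\eta+U(\eta)$, so second differences of $Y$ within this set are at most $2$. This has two consequences.

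- On $\eta+U(\eta)/3$ we have $\chi\le e^2<8$.
- If $\eta'\in\eta+U(\eta)/2$, then $U(\eta)\subseteq4U(\eta')$. If moreover $\eta'\in\eta+U(\eta)/8$, then $\eta\in\eta'+U(\eta')/2$, so also $U(\eta')\subseteq4U(\eta)$.

Choose a maximal family of disjoint sets $\eta_j+U(\eta_j)/64$ with $\eta_j\in\mathbb B$. For any $\eta\in\mathbb B$, the set $\eta+U(\eta)/64$ meets one of them. Comparing through a common point gives $U(\eta)\subseteq16U(\eta_j)$, and hence $\eta\in\eta_j+U(\eta_j)/3$. The integral of $1/\operatorname{vol}U$ over each disjoint set is at least $256^{-p}$. Therefore

$$N(\nu)\le256^p\int_{2\mathbb B}\frac{d\eta}{\operatorname{vol}U(\eta)}.\tag{8}$$

Next consider the approximate subdifferential

$$W(\eta)=\{v:\ Y(\eta')\ge Y(\eta)+v^\top(\eta'-\eta)-1\ \text{ for all }\eta'\},$$

and let $S=\{u:Y_\eta(\eta+u)\le1/2\}$. By convexity, $Y_\eta(\eta+u)$ is at least half the $S$-gauge of $u$ whenever $u\notin S$. Hence $\nabla Y(\eta)+S^*/2\subseteq W(\eta)$. Also $S\cap-S\subseteq U(\eta)$, so $U(\eta)^*\subseteq S^*-S^*$. The two facts quoted above now give

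$$1/\operatorname{vol}U(\eta)\le c_p\operatorname{vol}W(\eta).\tag{9}$$

It remains to bound the volume of $\{(\eta,v):\eta\in2\mathbb B,\ v\in W(\eta)\}$. For this we use the parametrization of Minty (1962). Taking $\eta'=\eta+Bv/\|v\|$ in the definition of $W$ shows that $\|v\|\le7$. So $\xi=\eta+Bv$ lies in $9\mathbb B$.

Let $\eta_\xi$ minimize $Y(\cdot)+\|\cdot-\xi\|^2/(2B)$. Then $v-\nabla Y(\eta_\xi)=(\eta_\xi-\eta)/B$. Add the inequality defining $W(\eta)$ at $\eta'=\eta_\xi$ to the gradient inequality at $\eta_\xi$:

$$1\ge(v-\nabla Y(\eta_\xi))^\top(\eta_\xi-\eta)=\|\eta_\xi-\eta\|^2/B.$$

For each $\xi$, the point $\eta$ is thus confined to a ball of radius $\sqrt B$. Changing variables from $(\eta,v)$ to $(\eta,\xi)$ gives

$$\int_{2\mathbb B}\operatorname{vol}W(\eta)\,d\eta\le c_pB^{-p}\cdot B^p\cdot B^{p/2}.$$

With (8) and (9), this proves (i).

**(ii)** Let $\nu(y)\propto e^{-B\|y\|^2/2}$ on the points of $\sqrt{2p/B}\,\mathbb Z^p$ in the unit ball. There are at least $B^{p/2}/c_p$ such points. For each of them, $Q_{By}(y')\propto e^{-B\|y-y'\|^2/2}$, so

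$$Q_{By}(\{y\})\ge\Big(\sum_{k\in\mathbb Z}e^{-pk^2}\Big)^{-p}\ge\exp\Big(-\frac{2p}{e^p-1}\Big)>\frac1{20}.$$

**(iii)** Start at $\eta_0=-B$. Let $\eta_j$ be the first point after $\eta_{j-1}$ at which the total variation distance from $Q_{\eta_{j-1}}$ reaches $1/10$. Suppose that $\eta_1,\dots,\eta_n$ are all such points in $[-B,B]$.

For each $y$, the density $q_\eta(y)$ is log-concave in $\eta$, hence unimodal. Therefore

$$\sum_j(q_{\eta_j}-q_{\eta_{j-1}})_+\le\max_{j\ge1}q_{\eta_j}.$$

Let $E_j$ be the set where index $j$ is the first to attain this maximum. Integrating gives $\sum_jQ_{\eta_j}(E_j)\ge n/10$. At least $n/20$ of the terms are then at least $1/20$, so $n\le20C(\nu)$.

Consider one of the at most $n+1$ resulting intervals $[a,b]$. The Hellinger affinity of its endpoints satisfies

$$\exp\Big(Z\big(\tfrac{a+b}2\big)-\tfrac{Z(a)+Z(b)}2\Big)\ge\tfrac9{10}.$$

By convexity, $Z$ lies within $2\log(10/9)<1/4$ of its chord on $[a,b]$. So second differences inside $[a,b]$ are at most $1/2$. Split $[a,b]$ dyadically toward both ends into $O(\log2B)$ pieces, each either of length at most $1$ or at least its own length away from the ends. On each piece $\chi\le e$. This proves (iii). ∎

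## C PROOF OF THEOREM 4

We use the averaging argument of Auer et al. (2002). Let $(\eta_{g,j},E_{g,j})_j$ attain $C(\nu_g)$, and take $M_g=BI$. Action $a=(g,j)$ has type $g$ and feature $\eta_{g,j}/B$. The next state is the outcome. The reward is zero at the initial state and equals the appended bit at every other state.

In the reference model $0$, the bit is fair and independent of the outcome. In model $a=(g,j)$, its mean is instead $1/2+\epsilon$ on outcomes of type $g$ in $E_{g,j}$. Because $\psi$ ignores the bit, this conditional law is the same under every tilt.

Let $n_a$ count the draws of type $g$ that fall in $E_{g,j}$. There are two draws per episode and the events are disjoint, so $\sum_an_a\le2T$. In model $a$, action $a$ has value at least $1/2+\epsilon/20$. Hence

$$\mathbb E_a\mathcal R(T)\ge\epsilon\,(T/20-\mathbb E_an_a).$$

For $\epsilon\le1/4$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\epsilon^2\mathbb E_0n_a$. By the inequalities of Pinsker and Jensen,

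$$\frac1K\sum_a\mathbb E_an_a\le\frac{2T}K+4T\epsilon\sqrt{T/K}.$$

Take $\epsilon=\min\{1,\sqrt{K/T}\}/320$. Since $K\ge160$, the right side is at most $T/40$. Some model therefore has expected regret at least $\epsilon T/40$. ∎
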